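\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{hidelinks}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Exact two-sided p-values with nuisance parameters]{Exact two-sided p-values with nuisance parameters: unbiased likelihood-ratio tests are $z$, $t$, $\chi^2$ or $F$ tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the two-sided UMPU and likelihood-ratio (LR) $p$-values coincide in a continuous steep natural exponential family (NEF) of arbitrary dimension. The parameter of interest is a canonical parameter or a ratio of two canonical parameters, and the others are nuisance parameters. Coincidence on an interval of null values is equivalent to unbiasedness of the LR tests, and we characterize it by four explicit normal forms. In particular, it forces the log likelihood ratio to have, up to a constant factor, the null distribution that it has in the classical $z$, $t$, $\chi^2$ or $F$ test. In dimension one this is the normal--gamma--inverse-Gaussian theorem of Bar-Lev, Bshouty and Letac.

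For a ratio in a two-parameter family, exactly six models have the coincidence property. Five carry known tests. The sixth gives an exact $t$ test for the ratio of the means of two dependent positive variables. The proofs rest on a geometric theorem: analytic nested convex arcs that are floating bodies of one another for some positive density belong to a pencil of conics or are orbits of a one-parameter projective group.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Student's two-sided test can be derived in two ways. One may maximize the likelihood over the unknown variance and reject for small likelihood ratio. One may also remove the variance by conditioning and choose the uniformly most powerful unbiased (UMPU) test. The two derivations give the same $p$-value. They also agree for the $F$ test of two gamma scales, for Fieller's test of a ratio of normal means \cite{Fieller}, and for tests on inverse-Gaussian means \cite{Chhikara,CF}. They disagree for a normal variance with unknown mean. This paper describes all cases of agreement.

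Both constructions are available in any exponential family when the parameter of interest is a canonical parameter or a ratio of two of them \cite[Section~4.4]{LR}. Their asymptotic relation is well understood; see, for example, Jensen \cite{Jensen}. On exact agreement, the closest earlier result is that of Bar-Lev, Bshouty and Letac \cite{BBL}. Among steep one-parameter NEFs with a $C^2$ density, the two tests agree at all levels and null values only in the normal, gamma and inverse-Gaussian families. Bar-Lev and Hoessly \cite{BH} recently compared these two $p$-values with the equal-tail and density-ordered ones, again with one parameter. They named multivariate families and nuisance parameters among the remaining questions.

The ratio problem, which contains Student's, cannot be solved by applying \cite{BBL} conditionally. The conditioning statistic changes with the null value, so each conditional family is tested at a single point, and agreement at a single point holds for every symmetric law. We use instead the way in which the conditioning lines for different null values cross. Unbiasedness says that every chord of a level curve of the maximized likelihood has its barycentre at the point where it touches an inner level curve. As in Dupin's theory of floating bodies, this means that the tangents to one level curve cut caps of constant mass from the others.

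This geometric condition has its own history. Pencils of conics satisfy it for a suitable density, a fact connected with Jacobi's proof of Poncelet's theorem; see Tabachnikov \cite{Tab}. A closely related condition is the area Poritsky property. When the density is the area of a surface of constant curvature, Glutsyuk \cite{Glu} proved that only conics have that property, the Euclidean case being due to Tabachnikov. In our problem the density is unknown, and curves other than conics occur. Kontsevich and Odesskii \cite{KO} study a different projectively invariant exactness problem, for the stationary-phase formula, and their quadratic and toric examples resemble our two geometric cases. We do not use their results.

There are three contributions. First, Theorem~\ref{thm:geom} solves the geometric problem for an arbitrary continuous density. Second, Theorem~\ref{thm:main} gives a necessary and sufficient condition for UMPU--LR coincidence with any number of nuisance parameters. It shows that the common $p$-value is always that of a $z$, $t$, $\chi^2$ or $F$ test, with possibly non-integer degrees of freedom. Third, Theorem~\ref{thm:six} lists the six two-parameter models with coincidence for a ratio. We have not found the $t$ test of the sixth model in the literature.

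Section~2 defines the $p$-values and reduces the problem to the plane. Section~3 proves the geometric theorem and the characterization. Section~4 treats two-parameter families, Section~5 gives examples, and Section~6 discusses scope. The appendices solve a functional equation and compute a Taylor coefficient.

\section{Definitions and preliminaries}

\subsection{Natural exponential families}

Let $\mu$ be a positive measure on $\R^d$. Put $k(\theta)=\log\int e^{\ip\theta x}\mu(dx)$, and let $\Theta$ be the interior of $\{k<\infty\}$. We observe $X$ with law $e^{\ip\theta x-k(\theta)}\mu(dx)$, $\theta\in\Theta$. Typically $X$ is the canonical sufficient statistic of a sample. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The set $\Theta$ is nonempty, the family is steep, and $\mu(dx)=h(x)\,dx$, where $h$ is positive and continuous on an open convex set $S$ and zero elsewhere.
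\end{assumption}

Then $\nabla k$ is a real analytic diffeomorphism of $\Theta$ onto $S$ \cite[Chapter~9]{BN}. The rate function
\[
I(x)=\sup_\theta\{\ip\theta x-k(\theta)\}
\]
is analytic on $S$ with positive definite Hessian. It determines $k$, and $\nabla I=(\nabla k)^{-1}$.

\subsection{Two-sided $p$-values with nuisance parameters}

Let the parameter of interest be a nonconstant quotient of two affine functions of $\theta$. After a linear change of $X$, a tilt of $\mu$ and a relabelling of the null values, the null hypotheses take one of the forms
\[
H_c:\ \theta_1=c\quad\text{(canonical case)},\qquad
H_c:\ \theta_1=c\,\theta_2\quad\text{(ratio case)}.
\]
We regard $H_c$ as a subset of $\Theta$ and test it against its complement. The null value $c$ ranges over a nonempty open interval $\mathcal C$ on which $H_c\neq\varnothing$. Write $H_c=\{\ip\theta{v_c}=b_c\}$, where $(v_c,b_c)$ is $(e_1,c)$ or $(e_1-ce_2,0)$. A \emph{fibre} is a nonempty intersection of $S$ with a line of direction $v_c$. The fibre containing $X$ is a complete sufficient statistic under $H_c$.

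The log likelihood ratio and its $p$-value are
\[
\Lambda_c(x)=I(x)-\sup_{\theta\in H_c}\{\ip\theta x-k(\theta)\},\qquad
p_{\mathrm{LR},c}(x)=\sup_{\theta\in H_c}\mathbb P_\theta\{\Lambda_c(X)\ge\Lambda_c(x)\}.
\]
By \cite[Theorem~4.4.1]{LR}, the UMPU test of level $\alpha$ accepts on an interval of each fibre. Under the conditional null law this interval has probability $1-\alpha$ and the same barycentre as the whole fibre. These intervals are unique and nested \cite[Proposition~A.3]{BH}, and $p_{\mathrm{UMPU},c}$ is the smallest level at which the test rejects. The equal-tail value $p_{\mathrm{ET},c}$ is twice the smaller conditional tail probability. Equality of $p$-values means equality almost everywhere.

\subsection{Planar sections}

\begin{definition}
A \emph{section} is a pair of functions $(\varphi,w)$ on a nonempty open convex set $\Omega\subset\R^2$, obtained by fixing the remaining coordinates $z$ in
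\begin{align*}
\varphi(x,y)&=I(x,y,z),& w(x,y)&=h(x,y,z)&&\text{(ratio case)},\\
\varphi(x,y)&=I(x,z)+y,& w(x,y)&=h(x,z)e^{-y}&&\text{(canonical case)}.
\end{align*}
The set $\Omega$ is defined by $(x,y,z)\in S$ or $(x,z)\in S$, respectively; in the canonical case $y\in\R$ is an auxiliary variable. An \emph{admissible line} is a nonempty intersection of $\Omega$ with a line of direction $(1,-c)$, $c\in\mathcal C$.
\end{definition}

Every admissible line is a copy of a fibre, and every fibre arises in this way. The conditional null density on it is proportional to $w$. The function $\varphi$ is analytic and convex, and has at most one critical point.

\begin{lemma}\label{lem:fibre}
The function $\varphi$ tends to $+\infty$ at every boundary point of $\Omega$. On an admissible line $\ell$ it has positive second derivative, it tends to $+\infty$ at both ends, and $\Lambda_c=\varphi-\min_\ell\varphi$.
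\end{lemma}

\begin{proof}
Take $\theta_0\in H_c$ and put $D(x)=I(x)-\ip{\theta_0}x+k(\theta_0)$. On $\ell$, the functions $D$ and $\varphi$ differ by a constant. Since $\Theta$ is open, $D(x)\ge\varepsilon|x|-C$. If $x^*\in\partial S$, choose $n$ with $\ip n{x-x^*}<0$ on $S$. For every $r>0$,
\[
\liminf_{x\to x^*}D(x)\ge-\log\E_{\theta_0}e^{r\ip n{X-x^*}},
\]
and the right side tends to $\infty$ with $r$. This proves the statements about limits.

Let $\hat x=x+\hat t v_c$ minimize $D$ on the fibre of $x$. Then $\nabla I(\hat x)\in H_c$. For $\theta\in H_c$ we have $\ip\theta x=\ip\theta{\hat x}-\hat tb_c$. So the supremum over $H_c$ is $I(\hat x)-\hat tb_c$, and $\Lambda_c(x)=D(x)-D(\hat x)$.
\end{proof}

\begin{definition}
A \emph{chord} is a segment $\ell\cap\{\varphi\le s\}$ with $s>\min_\ell\varphi$. Its \emph{foot} is the minimizer of $\varphi$ on $\ell$. A weight is \emph{balanced} if every chord of an admissible line has its weighted barycentre at its foot.
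\end{definition}

Let $t$ be an affine coordinate on $\ell$ vanishing at the foot, and let $t_\pm$ be the ends of a chord. Differentiation in $s$ shows that balance is equivalent to equality of $|t|w/|\varphi'|$ at $t_+$ and $t_-$. Hence, for a positive balanced weight $w_0$ and a continuous $g$,
\begin{equation}\label{eq:ends}
gw_0\text{ is balanced}\iff g\text{ takes equal values at the two ends of every chord.}
\end{equation}

\begin{lemma}\label{lem:equiv}
The following statements, each required for all $c\in\mathcal C$, are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $p_{\mathrm{UMPU},c}=p_{\mathrm{LR},c}$.
\item Every test $\{\Lambda_c>\lambda\}$, $\lambda>0$, is unbiased.
\item In every section $w$ is balanced, and the conditional null law of $\Lambda_c$ exists on every fibre and does not depend on the fibre.
\end{enumerate}
\end{lemma}

\begin{proof}
Under any null parameter, $\Lambda_c$ has a continuous distribution function $G$ that increases strictly on $(0,\infty)$. So under (i) the UMPU regions run through all the sets $\{\Lambda_c>\lambda\}$, which gives (ii).

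Under (ii), the power of each test is constant on $H_c$ and has zero gradient there. Thus $G$ does not depend on $\theta\in H_c$, and both $\mathbf 1\{\Lambda_c\le\lambda\}-G(\lambda)$ and its product with $X_1$ have mean zero throughout $H_c$. By completeness, on almost every fibre the chord $\{\Lambda_c\le\lambda\}$ has probability $G(\lambda)$ and a barycentre independent of $\lambda$. Letting $\lambda\downarrow0$ shows that this barycentre is the foot. Barycentres and ratios of masses of chords vary continuously with the fibre, so (iii) holds on all fibres.

Under (iii), the chords are the UMPU acceptance intervals, and both $p$-values equal $1-G(\Lambda_c)$.
\end{proof}

\section{Coincidence of UMPU and LR $p$-values in arbitrary dimension}

\subsection{Four normal forms}

\begin{definition}\label{def:forms}
A section is in \emph{normal form} if $w=Cw_0e^{-\kappa\varphi}$ for constants $C,\kappa$, where $(\varphi,w_0)$ is given by a row of the following table.
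\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|l}
\text{type}&\varphi&w_0&\text{associated law}\\\hline
z&Q_1/Q_2&Q_2^{-3/2}&U^2/(2\kappa),\quad U\sim N(0,1)\\
t&-a\log(Q_1/Q_2)&Q_2^{-3/2}&a\log(1+U^2/\nu),\quad U\sim t_\nu,\ \nu=2\kappa a+2\\
\chi^2&L_1-a\log L_2&L_2^{-1}&a(U-1-\log U),\quad \nu U\sim\chi^2_\nu,\ \nu=2\kappa a\\
F&-a\log L_1-b\log L_2&(L_1L_2)^{-1}&(a+b)\log\frac{aU+b}{a+b}-a\log U,\quad U\sim F_{2\kappa a,2\kappa b}
\end{array}
\]
Here $Q_1,Q_2$ are polynomials of degree at most two, and $L_1,L_2$ are affine coordinates on the plane. The polynomial $Q_2$ and the arguments of the logarithms are positive on $\Omega$. The constants $a,b$ and the degrees of freedom are positive, as is $\kappa$ in type $z$.
\end{definition}

\begin{lemma}\label{lem:forms}
In a normal form, $w_0$ and $w$ are balanced. On every admissible line, $\varphi-\min\varphi$ has the associated law under the normalized weight $w$.
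\end{lemma}

\begin{proof}
Let $t$ vanish at the foot. For the first two types put $\zeta=Q_1/Q_2$, and write $Q_2=q_0+q_1t+q_2t^2$ on the line. Then $\zeta-\zeta(0)$ is a nonzero multiple of $T^2$, where $T=tQ_2^{-1/2}$. As $\zeta$ has no other critical point on the line,
\begin{equation}\label{eq:dT}
dT/dt=(q_0+q_1t/2)\,Q_2^{-3/2}>0.
\end{equation}
The quantity $q_0/t+q_1/2$ has the sign of $T$, and its square is $q_0T^{-2}+q_1^2/4-q_0q_2$. So it is an odd function of $T$. Chords are symmetric in $T$, and therefore $tQ_2^{-3/2}dt=dT/(q_0/t+q_1/2)$ integrates to zero over each chord. Thus $w_0$ is balanced. By \eqref{eq:dT}, a chord then has $w_0$-mass $2T(t_+)/q_0$. Hence
\begin{equation}\label{eq:sqrt}
\text{the image of $Q_2^{-3/2}dt$ under $\zeta$ has density proportional to }|\zeta-\zeta(0)|^{-1/2}.
\end{equation}
In type $z$, $\varphi-\min\varphi$ therefore has density proportional to $\lambda^{-1/2}e^{-\kappa\lambda}$. In type $t$, $\zeta/\zeta(0)$ has the $\mathrm{Beta}(\nu/2,1/2)$ law, which is the law of $(1+t_\nu^2/\nu)^{-1}$.

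In the last two types $tw_0$ is proportional to $\varphi'$, so $w_0$ is balanced. In type $\chi^2$ the line is $L_1=\alpha L_2+\beta$ with $\alpha>0$; take $U=\alpha L_2/a$. In type $F$ the line is $\alpha L_1+\beta L_2=1$ with $\alpha,\beta>0$, and $\alpha L_1\sim\mathrm{Beta}(\kappa a,\kappa b)$; take $U=b\alpha L_1/(a\beta L_2)$. In all types $w$ is balanced by \eqref{eq:ends}.
\end{proof}

\subsection{Balanced level curves}

This subsection is local. Let $\varphi$ be any analytic function near a point $x_0\in\R^2$, with $d\varphi(x_0)\ne0$. Suppose that $\varphi$ has positive second derivative along the tangent to its level curve at $x_0$. A chord is \emph{short} if it lies in a sufficiently small neighbourhood of $x_0$. We write $s$ for the value of $\varphi$ at its ends and $\sigma$ for the value at its foot. Statements \eqref{eq:ends} and \eqref{eq:sqrt}, and the balance of $Q_2^{-3/2}$, hold for short chords with the same proofs.

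Choose affine coordinates centred at $x_0$ in which the level curves are graphs $y=Y(x,s)$ with $Y_{xx}>0>Y_s$. Given a positive continuous weight $w$, parametrize each level curve by
\[
\tau(x,s)=\int_0^x w\big(x',Y(x',s)\big)\,|Y_s(x',s)|\,dx'.
\]
The next lemma is a weighted form of Dupin's theorem.

\begin{lemma}\label{lem:dupin}
The weight $w$ is balanced on short chords if and only if the increment $\tau_+-\tau_-$ between the ends of a short chord is a function $\delta(s,\sigma)$. In that case the image under $\varphi$ of the weight $w$ on a line has density proportional to $|\partial_\sigma\delta(s,\sigma)|$, and near $x_0$ the function $\tau$ is a positive function of $s$ times an analytic function.
\end{lemma}

\begin{proof}
Let the line be $y=px+q$, and let $\xi$ and $x_\pm$ be the abscissae of the foot and the ends. We have $\sigma_p=\xi\sigma_q$ and $\sigma_q\ne0$. So $D=\partial_p-\xi\partial_q$ is differentiation in $p$ at fixed $\sigma$. From $Y(x_\pm,s)=px_\pm+q$ we get
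\[
\partial_qx_\pm=\frac1{Y_x-p},\qquad \partial_sx_\pm=|Y_s|\,\partial_qx_\pm,\qquad Dx_\pm=(x_\pm-\xi)\,\partial_qx_\pm>0 .
\]
Consequently
\[
\partial_s\int_{x_-}^{x_+}(x-\xi)\,w\,dx=D(\tau_+-\tau_-),\qquad
\partial_s\int_{x_-}^{x_+}w\,dx=\partial_q(\tau_+-\tau_-).
\]
These identities prove the first two claims. Under balance, $\tau_x(x_+,s)/\tau_x(x_-,s)=Dx_-/Dx_+$, which is analytic in $(x_-,x_+,s)$ for $x_-<x_+$. Fixing a small negative $x_-$ proves the last claim.
\end{proof}

We view the plane as an affine chart of the projective plane, and write $[\gamma]$ for the point with homogeneous coordinates $\gamma\in\R^3$.

\begin{theorem}[Balanced level curves]\label{thm:geom}
Suppose that some positive continuous weight is balanced on short chords. Then near $x_0$ we have $\zeta=Z(\varphi)$ with $Z$ analytic and $Z'>0$, where $\zeta$ is of one of the following kinds.
\begin{enumerate}[label=(\roman*)]
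\item $\zeta=Q_1/Q_2$, where $Q_1=0$ is a nondegenerate conic through $x_0$, $\deg Q_2\le2$, and $Q_2(x_0)>0$.
\item $\zeta$ is the second coordinate of a chart $(\tau,\zeta)\mapsto[e^{\tau A-\zeta A^2}\gamma_0]$ at $x_0$. Here $A$ is a real matrix with characteristic polynomial $n^3+2Pn+R$, $R\neq0$, and $\gamma_0,A\gamma_0,A^2\gamma_0$ are linearly independent.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dupin} we may rescale $\tau$ on each level curve so that $(\tau,s)$ are analytic coordinates. We still have $\tau_+-\tau_-=\delta(s,\sigma)$, with $\partial_\sigma\delta<0$. Let primes denote $\tau$-derivatives. The level curves have nonzero curvature, so they have a lift $\gamma(\tau,s)$ with $\det(\gamma,\gamma',\gamma'')=1$. On the level curve $\Gamma$ through $x_0$ this gives the classical equation \cite{OT}
\begin{equation}\label{eq:ode}
\gamma'''+2P\gamma'+(P'+R)\gamma=0
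\end{equation}
with analytic coefficients $P(\tau)$ and $R(\tau)$. Put $\Delta(\tau_1,\tau_2)=\det(\gamma(\tau_1),\gamma'(\tau_1),\gamma(\tau_2))$.

\emph{Stage 1: an equation on one curve.} On $\Gamma$ write $-\partial_s\gamma=\alpha\gamma''+\beta\gamma'$ modulo $\gamma$. Here $\alpha\ne0$ because $(\tau,s)$ are coordinates. Fix the line through the points $\tau_1>\tau_2$ of $\Gamma$, and let $f(\tau,s)$ be the value on $\gamma(\tau,s)$ of a linear form defining it. As $s$ varies, the two zeros of $f$ move with velocities $-f_s/f'=\alpha f''/f'+\beta$. At $\tau_1$ we have $f''/f'=\partial_{\tau_1}\log\Delta(\tau_1,\tau_2)$, and similarly at $\tau_2$.

The difference of the two velocities is $\partial_s\delta$. This is a function of $\sigma$, and hence of $\tau_1-\tau_2$. As $\tau_1,\tau_2\to\tau$ it is asymptotic to $4\alpha(\tau)/(\tau_1-\tau_2)$, so $\alpha$ is constant. With $v=\beta/\alpha$ we obtain, for some function $K$,
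\begin{equation}\label{eq:FE}
\partial_{\tau_1}\log\Delta(\tau_1,\tau_2)-\partial_{\tau_2}\log\Delta(\tau_2,\tau_1)+v(\tau_1)-v(\tau_2)=K(\tau_1-\tau_2).
\end{equation}
By Proposition~\ref{prop:FE}, either $R\equiv0$ and $P''+4P^2$ is constant, or $P$ and $R\ne0$ are both constant.

\emph{Stage 2: the other level curves.} A chord of $\Gamma$ that slides with $\tau_1-\tau_2$ fixed remains tangent to one level curve, and its foot is the point of contact with this envelope. So for any lift $\eta$ of $\Gamma$ the foot is $[\lambda\eta(\tau_1)+\eta(\tau_2)]$, where
\begin{equation}\label{eq:foot}
\lambda\eta'(\tau_1)+\eta'(\tau_2)\in\operatorname{span}\{\eta(\tau_1),\eta(\tau_2)\}.
\end{equation}
These feet fill an open set on one side of $\Gamma$.

Suppose that $P$ and $R\ne0$ are constant. Then $\gamma(\tau)=e^{\tau A}\gamma_0$ on $\Gamma$, with $A$ as in (ii). The group $e^{\tau A}$ slides the chords and preserves their envelopes. So it preserves $\varphi$ on an open set, and by analyticity near $x_0$. On the tangent line at $x_0$ we have $\zeta\sim\tau^2/2$, so $\zeta$ increases with $\varphi$. This is case (ii).

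Suppose that $R\equiv0$. The solutions of \eqref{eq:ode} are then spanned by products of solutions of $y''+Py/2=0$. In a suitable basis $\Gamma$ therefore has the lift $\eta=(1,t,t^2)$, where $t'>0$ and $t(\tau)$ has Schwarzian derivative $P$. Write $t'^2=q(t)$. Then
\[
P=\tfrac12q_{tt}-\tfrac38q_t^2/q,\qquad
P''+4P^2=\tfrac12qq_{tttt}-\tfrac12q_tq_{ttt}+\tfrac14q_{tt}^2 .
\]
The $t$-derivative of the last expression is $\frac12qq_{ttttt}$, so $q$ is a polynomial of degree at most four. Choose a quadratic form $Q_2$ with $Q_2(1,t,t^2)=q(t)$, and put $Q_1(X_0,X_1,X_2)=X_0X_2-X_1^2$. At the point $\lambda\eta(\tau_1)+\eta(\tau_2)$ of a chord,
\[
\frac{Q_2}{Q_1}=\frac{\lambda q(t_1)+q(t_2)/\lambda}{(t_1-t_2)^2}+\text{a term independent of }\lambda.
\]
Condition \eqref{eq:foot} gives $\lambda=\sqrt{q(t_2)/q(t_1)}$, a critical point of this expression. So at each foot both $d(Q_1/Q_2)$ and $d\varphi$ vanish on the direction of the chord. By analyticity $d(Q_1/Q_2)\wedge d\varphi=0$ near $x_0$. Changing the sign of $Q_1$ if necessary, we obtain case (i).
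\end{proof}

\subsection{The characterization}

\begin{theorem}[Four tests]\label{thm:main}
Suppose Assumption~\ref{ass} holds, with $d$ arbitrary. In both the canonical and the ratio case, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $p_{\mathrm{UMPU},c}=p_{\mathrm{LR},c}$ for every $c\in\mathcal C$.
\item The LR test of $H_c$ is unbiased at every level, for every $c\in\mathcal C$.
\item Every section is in normal form, and all sections have the same associated law.
\end{enumerate}
In that case the two $p$-values coincide for every $c$ with $H_c\ne\varnothing$. The null law of $\Lambda_c$ is then one of the four laws of Definition~\ref{def:forms}, and it depends neither on $c$ nor on the nuisance parameters.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:equiv} and~\ref{lem:forms}, (i) and (ii) are equivalent, and (iii) implies (i) and the final assertions. It remains to assume Lemma~\ref{lem:equiv}(iii) and to put a given section in normal form. Its associated law is then the null law of $\Lambda_c$, which is common to all sections.

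Fix $c\in\mathcal C$. Choose a line of direction $(1,-c)$ whose foot $x_0$ is not a critical point of $\varphi$. Short chords at $x_0$ lie on admissible lines, so Theorem~\ref{thm:geom} gives $\zeta=Z(\varphi)$. We call its two cases the \emph{conic case} and the \emph{orbit case}.

\emph{Stage 1: the function $Z$.} In the conic case let $w_*=Q_2^{-3/2}$ and $j(u)=u^{-1/2}$. In the orbit case let $w_*$ be the density of the measure $d\tau\,d\zeta$. Translations of $(\tau,\zeta)$ are projective maps. So the $\tau$-increment of a chord is a function $W(u)$ of the difference $u$ between the values of $\zeta$ at its ends and at its foot; put $j=W'$.

By \eqref{eq:sqrt} and Lemma~\ref{lem:dupin}, in both cases $w_*$ is balanced on short chords, and its image on a line under $\zeta-\min\zeta$ has density proportional to $j$. Moreover
\[
\log j(u)=-\tfrac12\log u+j_0+j_1u+j_2u^2+j_3u^3+\cdots.
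\]
In the conic case all $j_i$ vanish. In the orbit case $j_3=-3R^2/25\ne0$, by Lemma~\ref{lem:j3}.

By \eqref{eq:ends}, $w/w_*$ is a function of $\varphi$ near $x_0$. On the lines of direction $(1,-c)$ near $x_0$, the minimum $\sigma$ fills an interval, and the law of $\varphi-\sigma$ does not depend on $\sigma$. Hence
\[
\log j\big(Z(s)-Z(\sigma)\big)=f_1(s-\sigma)+f_2(s)+f_3(\sigma)
\]
for $s>\sigma$ near $\varphi(x_0)$, with continuous $f_i$. Apply $-\partial_s\partial_\sigma$ in the sense of distributions. It follows that $Z'(s)Z'(\sigma)(\log j)''(Z(s)-Z(\sigma))$ depends only on $\epsilon=s-\sigma$. Its expansion about the midpoint of $s$ and $\sigma$ is
\[
\frac1{2\epsilon^2}+\Big(\frac{\mathcal SZ}{12}+2j_2Z'^2\Big)+6j_3Z'^3\epsilon+O(\epsilon^2),
\qquad \mathcal SZ=\frac{Z'''}{Z'}-\frac32\Big(\frac{Z''}{Z'}\Big)^2 .
\]
So $\mathcal SZ$ is constant in the conic case, and $Z'$ is constant in the orbit case.

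\emph{Stage 2: the conic case.} The function $Z(s)$ is a M\"obius function of $s$, of $e^{-s/a}$ or of $\tan(s/a)$, with $a>0$. Change the basis of the pencil spanned by $Q_1$ and $Q_2$. By analytic continuation, one of the identities
\[
Q_1=\varphi\,Q_2,\qquad Q_1=e^{-\varphi/a}Q_2,\qquad Q_1\cos(\varphi/a)=Q_2\sin(\varphi/a)
\]
then holds on $\Omega$. The third is impossible, because $\varphi$ is unbounded on admissible lines and $Q_1$ would have infinitely many zeros on each of them.

In the first two, a zero of $Q_2$ in $\Omega$ is also a zero of $Q_1$. The pencil contains a nondegenerate conic, so such a zero is isolated. It is then a local extremum of $Q_2$, whence $dQ_2=dQ_1=0$ there. Every conic of the pencil would be singular, a contradiction. We may therefore take $Q_2>0$ on $\Omega$, and $\varphi$ has type $z$ or $t$.

\emph{Stage 3: the orbit case.} Here $\varphi$ is an increasing affine function of $\zeta$. Suppose first that the characteristic polynomial $\chi$ of $A$ has distinct roots $n_i$. The corresponding eigenforms $L_1,L_2,L_3$ are linearly independent, possibly complex, affine functions on the plane, and $d\zeta=-\sum_i dL_i/(\chi'(n_i)L_i)$. Thus, throughout $\Omega$,
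\[
d\varphi=\sum_ip_i\,dL_i/L_i,\qquad p_i\ne0,\qquad\sum_ip_i=0 .
\]
A convex function cannot tend to $+\infty$ at a logarithmic rate along a ray. So both ends of a generic admissible line are finite. They must be zeros of two different real $L_i$ with $p_i<0$. Hence all three roots are real, and after rescaling the $L_i$,
\[
\varphi=-a\log L_1-b\log L_2+(a+b)\log L_3,\qquad a,b>0 .
\]
Since $\varphi\to+\infty$ on $\partial\Omega$, we have $\Omega=\{L_1,L_2,L_3>0\}$, and this polygon has no edge on $L_3=0$. So $L_3$ is positive on $\{L_1,L_2>0\}$. Therefore $L_3=\alpha_0+\alpha_1L_1+\alpha_2L_2$ with all $\alpha_i\ge0$. By linear independence, $L_1$ and $L_2$ are affine coordinates. If $\alpha_1>0$, then $\varphi\sim b\log L_1$ as $L_1\to\infty$ with $L_2$ fixed, contradicting convexity. Likewise $\alpha_2=0$. So $\varphi$ has type $F$.

Since $R\ne0$, the only other possibility is that the roots are $\omega,\omega,-2\omega$ with $\omega\neq0$. Then there are linearly independent affine functions with $L_1/L_3=\tau-2\omega\zeta$ and $\log(L_2/L_3)=-3\omega\tau-3\omega^2\zeta$. Eliminating $\tau$ and rescaling gives
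\[
\varphi=L_1/L_3-a\log(L_2/L_3),\qquad a>0,\qquad \Omega=\{L_2,L_3>0\}.
\]
Suppose that $L_3$ is not constant. If $L_2,L_3$ are coordinates, then $\varphi\sim a\log L_3$ as $L_3\to\infty$ with $L_2$ fixed. Otherwise $L_1,L_3$ are coordinates, and in them the Hessian of $\varphi$ has determinant $-L_3^{-4}$. Both alternatives contradict convexity. So $L_3$ is constant and $\varphi$ has type $\chi^2$.

\emph{Stage 4: the weight.} Let $w_0$ be the weight in the table for the type of $\varphi$. By \eqref{eq:ends}, $w/w_0=g_\ell(\varphi)$ on each admissible line $\ell$. Fix $s>\min_\ell\varphi$. If $\ell'$ is close to $\ell$, the left end of the level-$s$ chord of $\ell$ and the right end of that of $\ell'$ span an admissible line. Hence $g_\ell(s)$ is locally constant in $\ell$.

On the lines of direction $(1,-c)$ near $x_0$, the $g_\ell$ are thus restrictions of one continuous function $g$. By the proof of Lemma~\ref{lem:forms}, the image of $w_0$ under $\varphi-\sigma$ is the same on all lines, up to a factor. The same is true of $w$ on lines of one direction. So $g(\sigma+\lambda)$ is a function of $\sigma$ times a function of $\lambda$, for $\sigma$ in an interval and all $\lambda>0$. This forces $g(s)=Ce^{-\kappa s}$.

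The conditional law is the same on every line of direction $(1,-c)$, so $we^{\kappa\varphi}/w_0$ is constant on each of them. The same argument applies to a nearby direction, with the same $\kappa$ by local constancy of $g_\ell(s)$. A function on $\Omega$ that is constant along two directions is constant. Hence $w=Cw_0e^{-\kappa\varphi}$.
\end{proof}

\begin{remark}
Any continuous pivot can be transformed monotonically into a normal one. The theorem makes the stronger statement that the log likelihood ratio itself has a classical law, up to a constant factor.
\end{remark}

\begin{corollary}\label{cor:types}
Suppose that the conditions of Theorem~\ref{thm:main} hold.
\begin{enumerate}[label=(\roman*)]
\item In the ratio case only the types $z$, $t$ and $F$ occur.
\item In the canonical case only the types $z$ and $\chi^2$ occur. Up to affine transformations, each conditional family is normal, inverse Gaussian or gamma.
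\item If also $p_{\mathrm{ET},c}=p_{\mathrm{UMPU},c}$ for some $c$, then the null law is that of type $z$ or $t$.
\end{enumerate}
\end{corollary}

\begin{proof}
Type $\chi^2$ has a singular Hessian, which proves (i).

In the canonical case $\varphi=I(x,z)+y$ grows linearly in $y$. This excludes the types $t$ and $F$. In type $\chi^2$, $L_2$ has no zero on vertical lines, so it depends only on $x$. Then $\kappa=1$, and $h$ is a tilt of $L_2^{a-1}$. In type $z$, the coprime polynomials $Q_1,Q_2$ satisfy $Q_1/Q_2=I(x,z)+y$. So $Q_2$ is a polynomial in $x$ of degree at most one, $\kappa=1$, and $h=CQ_2^{-3/2}e^{-I}$. This generates a normal family if $Q_2$ is constant and an inverse-Gaussian family otherwise.

For (iii), the equal-tail intervals of a law share its barycentre at all levels only if the law is symmetric \cite[Lemma~A.1]{BH}. Gamma laws are not symmetric, and $\mathrm{Beta}(\kappa a,\kappa b)$ is symmetric only if $a=b$. Type $F$ with $a=b$ is type $t$ with $Q_1=L_1L_2$ and $Q_2=1$.
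\end{proof}

For $d=1$, part (ii) recovers the theorem of \cite{BBL}.

\section{Two-parameter families}

An affine change of $X$ acts linearly on $\theta$, so it preserves the class of ratio hypotheses.

\begin{theorem}[Six models]\label{thm:six}
Let $d=2$ and suppose Assumption~\ref{ass} holds. The UMPU and LR $p$-values for $\theta_1=c\,\theta_2$ coincide on an interval of null values if and only if, after an affine change of $X$, $h$ is proportional to one of the following densities.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c|c}
&S&h(x,y)&I(x,y)+\mathrm{const}&\text{test}\\\hline
1&\R^2&e^{-(x^2+y^2)/2}&(x^2+y^2)/2&z\\
2&x,y>0&(xy)^{-3/2}e^{-1/x-1/y}&1/x+1/y&z\\
3&x,y>0&x^{a-1}y^{b-1}&-a\log x-b\log y&F_{2a,2b}\\
4&y>x^2&(y-x^2)^{a-3/2}&-a\log(y-x^2)&t_{2a-1}\\
5&y>1/x>0&x^{-3/2}(y-1/x)^{a-3/2}&-a\log(y-1/x)&t_{2a-1}\\
6&x,y>0&(xy)^{a-1/2}(x+y)^{-a-1}&a\log(1/x+1/y)&t_{2a+1}
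\end{array}
\]
Here $a,b>0$, and $a>1/2$ in models 4 and 5.
\end{theorem}

\begin{proof}
Models 1--3 are products of normal, inverse-Gaussian and gamma families. For models 4--6, up to additive constants, $k(\theta)$ equals
\begin{equation}\label{eq:k}
-a\log(-\theta_2)-\frac{\theta_1^2}{4\theta_2},\qquad
-a\log(-\theta_2)-2\sqrt{\theta_1\theta_2},\qquad
-2a\log\big(\sqrt{-\theta_1}+\sqrt{-\theta_2}\big).
\end{equation}
The first two follow by integrating first in $y$. For the third, let $l_u(x)=u(4\pi x^3)^{-1/2}e^{-u^2/(4x)}$, which has Laplace transform $e^{-u\sqrt{-\theta}}$. Then
\begin{equation}\label{eq:mix}
h(x,y)\propto\int_0^\infty u^{2a-1}l_u(x)l_u(y)\,du .
\end{equation}
All six families are steep, and Legendre transformation gives the stated $I$. Model 3 is in normal form $F$. Models 1, 2, 4, 5 and 6 are in normal form with $Q_2=1$, $xy$, $1$, $x$ and $x+y$, respectively. This proves sufficiency.

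For necessity, the only section is $(I,h)$, and type $F$ is model 3. By Corollary~\ref{cor:types} we may assume that we are in the conic case of the proof of Theorem~\ref{thm:main}. Then $\nabla I$ is rational, and $S$ is a component of $\{Q_2\ne0\}$ or $\{Q_1Q_2\neq0\}$. So $\nabla k$ is semialgebraic. We use two standard facts \cite{DM}. A semialgebraic function of one variable is monotone near each end of its domain. In a semialgebraic family of positive functions, each member is asymptotic at infinity to a multiple of a power, and the exponent is piecewise constant in the parameter.

\emph{Stage 1: the feet of parallel lines are collinear.} Put $u_c=(c,1)$, so that $H_c=\Theta\cap\R u_c$. Let $Y=\ip{u_c}X$, with range $J$. Let $m(\eta)$ be the foot of the fibre $Y=\eta$, and $g(\eta)$ its first coordinate. By balance, $m(Y)$ is the conditional null mean of $X$. Also, $\theta=\nabla I(m(\eta))$ is the element $\vartheta u_c$ of $H_c$ with $\E_\theta Y=\eta$, and $\E_\theta X=m(\eta)$. Hence
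\begin{equation}\label{eq:harm}
\E_\theta\, g(Y)=g(\E_\theta Y),\qquad\theta\in H_c .
\end{equation}

We claim that, after shrinking $\mathcal C$, $|m(\eta)|=O(1+|\eta|)$ for each $c$. Fix $\vartheta_0u_c\in H_c$. Monotonicity of $\nabla k$ between $\vartheta u_c$ and $\vartheta_0u_c+\varepsilon m/|m|$ gives $\varepsilon|m|\le(\vartheta-\vartheta_0)\eta+O(1)$ for bounded $\vartheta$. This proves the claim at a finite end of $H_c$. For each of the two directions of $\vartheta$, shrink $\mathcal C$ so that either no $H_c$ is unbounded in that direction, or all are and $1+|\eta|\asymp|\vartheta|^\beta$ with $\beta$ independent of $c$. In the second case $k(\vartheta u_c)=O(|\vartheta|^{\beta+1})$ for each $c$. Surround $u_c$ by a triangle whose vertices $u^i$ are positive multiples of vectors $u_{c'}$, $c'\in\mathcal C$. Convexity gives $\ip m{\vartheta(u^i-u_c)}\le k(\vartheta u^i)-k(\vartheta u_c)$. So $|m|=O(|\vartheta|^\beta)$, as claimed.

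It follows that $g$ has finite limits at finite ends of $J$, and $g'$ has finite limits at infinite ends. By \eqref{eq:harm}, if $g$ minus an affine function attains a global extremum in $J$, then $g$ is affine. There are three cases.
\begin{itemize}
\item Suppose $J$ has a finite end $\eta_0$. Subtract an affine function so that $g\to0$ at finite ends and $g=o(\eta)$ at an infinite end. If $g\not\equiv0$, one of the functions $\pm g-\varepsilon|\eta-\eta_0|$ attains a positive maximum for small $\varepsilon>0$.
\item Suppose $J=\R$ and $g'(-\infty)\ne g'(\infty)$. Subtracting a linear function of intermediate slope produces an extremum.
\item Suppose $J=\R$ and $g'(-\infty)=g'(\infty)$. Differentiating \eqref{eq:harm} gives
\[
g'(\eta)\operatorname{Var}_\theta Y=\operatorname{Cov}_\theta(g(Y),Y)=\int g'(s)\,\E_\theta[(Y-\eta)\mathbf 1\{Y>s\}]\,ds .
\]
So each value of $g'$ is an average of $g'$ with positive weights. As $g'$ attains an extremum, it is constant.
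\end{itemize}
In every case $g$ is affine, and hence so is $m$.

\emph{Stage 2: the level curves are translates or homothetic.} Work near a noncritical foot. Let $\mathbf x(c,s)$ be the point of the level curve $I=s$ with tangent $(1,-c)$, and let $\eta(c,s)=\ip{u_c}{\mathbf x}$. Then $\mathbf x=(\eta_c,\eta-c\eta_c)$. By Stage~1, $\eta_c$ is an affine function of $\eta$ for each $c$. Solving this linear differential equation gives $\eta=B_0(c)+r(s)B_1(c)$ with $B_1>0$. These formulas define $\mathbf x(c,r)$ for all real $r$, and
\[
\partial_c\mathbf x=(B_0''+rB_1'')\,(1,-c),\qquad\partial_r\mathbf x\ne0 .
\]
If $B_1''\equiv0$, then $\partial_r\mathbf x$ is constant and the level arcs are translates.

Otherwise put $r_c=-B_0''/B_1''$ on an interval where $B_1''\ne0$. Let $V$ be a polynomial vector field tangent to the level curves, with coprime components. The identity $\ip{u_c}{V(\mathbf x(c,r))}=0$ is polynomial in $r$, so it holds for all $r$. Together with its $c$-derivative it gives $V(\mathbf x(c,r_c))=0$. Since $V$ has finitely many zeros, $\mathbf x(c,r_c)$ is constant. Differentiating shows that $r_c$ is constant, so the level arcs are homothetic about this point.

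\emph{Stage 3: the pencil.} Choose affine coordinates in which the translations or homotheties are generated by $E=\partial_y$ or $E=x\partial_x+y\partial_y$. Let $Q$ be a nondegenerate member of the pencil containing one of the level arcs. Its images under the flow of $E$ belong to the pencil, and hence so do $EQ$ and $E^2Q$. Put $L=EQ$ or $L=EQ-2Q$, respectively. Then $L\ne0$ and $\deg L\le1$. So $Q$ and $L$ span the pencil, and $EL$ is a multiple of $L$.

For translations, this means that $L$ depends only on $x$. For homotheties, it means that the linear or the constant part of $Q$ vanishes. After an affine change and a new choice of $Q$, the quotient $\zeta=Q/L$ is one of
\[
\text{(A) } y-x^2,\qquad\text{(B) } (xy-1)/x,\qquad\text{(C) } Q(x,y),\qquad\text{(D) } Q(x,y)/L(x,y).
\]
In (C), $Q$ is a nondegenerate quadratic form. In (D), $Q$ is a quadratic form and $L$ is a linear form not dividing it. By the normal forms, $I=\Phi(\zeta)$, where $\Pi=1/\Phi'$ is a polynomial of degree at most two. Also $h=|L|^{-3/2}f(\zeta)$, where $f'/f$ is rational with poles only at roots of $\Pi$.

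\emph{Stage 4: the function $\Phi$.} Fix $c$. Parametrize the line of feet affinely by $r$, so that $\zeta=r$ on it in (A), (B) and (D), and $\zeta=r^2$ in (C), changing the sign of $Q$ if necessary. On this line $L$ is constant, except in (D), where it is proportional to $r$. Let $T$ be the affine function of $Y$ that equals $r$ at the foot $m(r)$. Under $H_c$, the law of $T$ runs through the NEF generated by the fibre masses $M(r)$. The member with mean $r$ has canonical parameter
\[
\vartheta(r)=\frac d{dr}I(m(r)),\quad\text{which is}\quad\frac1{\Pi(r)}\quad\text{or, in (C),}\quad\frac{2r}{\Pi(r^2)} .
\]
Let $I_{vv}$ be the second derivative of $I$ along a fibre. At the foot it is a constant multiple of $1/(L\,\Pi(\zeta))$. The conditional probability of $\{\Lambda_c\le\lambda\}$ does not depend on $r$, and letting $\lambda\downarrow0$ gives
\begin{equation}\label{eq:M}
M(r)\propto h\,I_{vv}^{-1/2}\propto|L|^{-1}f(\zeta)\,|\Pi(\zeta)|^{1/2}\qquad\text{at }m(r).
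\end{equation}

If $\Pi$ is constant, strict convexity leaves only (C) with $I$ quadratic, which is model 1. Otherwise $\vartheta$ and $M'/M$ are rational functions vanishing at infinity. Choose a monic polynomial $D$ of degree $N\ge2$ that vanishes at the finite ends of the range of $T$ and for which $D_1=D'+DM'/M$ is a polynomial. Then $\deg D_1<N$, and integration by parts gives
\begin{equation}\label{eq:stein}
\vartheta(r)\,\E D(T)+\E D_1(T)=0 .
\end{equation}
The moments $\mu_i(r)=\E T^i$ satisfy $\mu_1=r$ and $\mu_{i+1}=r\mu_i+\mu_i'/\vartheta'$, so \eqref{eq:stein} is an identity between rational functions. At a complex zero of $\vartheta'$, the functions $\mu_2,\mu_3,\dots$ have poles of strictly increasing order. So \eqref{eq:stein} forces $\vartheta=0$ there.

The rational map $\vartheta$ is therefore branched only over $0$ and $\infty$. By the Riemann--Hurwitz formula it has only one zero and one pole. Its zero is at infinity, so $\vartheta=C(r-r_*)^{-n}$.

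We may take $r_*=0$. In (A) and (B), shift $y$. In (C), $\vartheta$ is odd. In (D) we have $n\in\{1,2\}$, so the family of $T$ is gamma or inverse Gaussian with endpoint $r_*$, and $M'/M$ has no pole other than $r_*$. If $r_*\ne0$, however, \eqref{eq:M} gives it a pole at $0$. Thus, up to an additive constant,
\[
I=-a\log|\zeta|\quad\text{with }a>0,\qquad\text{or}\qquad I=a/\zeta .
\]

\emph{Stage 5: the list.} The polynomial $Q$ has no zero in $S$, and $I$ can tend to $+\infty$ only at zeros of $Q$. So $S$ is a convex component of $\{Q\ne0\}$. In (A) and (B) it is the domain of model 4 or 5, after a change of signs if necessary. In (C) and (D), $Q$ cannot be definite. Nor can it be a square: we could then take $\zeta=x^2/y$, and neither form of $I$ is convex on the half-plane $x>0$. So we may take $Q=xy$ and $S=(0,\infty)^2$.

In (D) we now have $1/\zeta=\alpha/x+\beta/y$ with $\alpha\beta\neq0$. Since $I$ is finite and convex on $S$, $\alpha\beta>0$. Rescaling gives models 2 and 6.

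In (A), (B) and (C), the logarithmic form gives models 4, 5 and 3. In the first two, the normal form is $h\propto L^{-3/2}\zeta^{\nu/2-1}$ with $\nu>0$, and \eqref{eq:k} gives $a=(\nu+1)/2>1/2$. The form $I=a/\zeta$ cannot occur in these three cases. Convexity would give $a>0$, so that $\mu(\R^2)=e^{k(0)}=e^{-\inf I}<\infty$. But in the coordinates $(x,\zeta)$, the measure $\mu$ is the product of $f(\zeta)\,d\zeta$ with $dx$, $x^{-3/2}dx$ or $x^{-1}dx$, and it has infinite mass.
\end{proof}

\begin{remark}[Sample size]
The list is closed under $k\mapsto nk$. So in dimension two, coincidence for a ratio with one observation implies coincidence for every i.i.d.\ sample size.
\end{remark}

\section{Explicit examples and decision consequences}

\subsection{The classical models}

Model 1 is Fieller's problem with known variances. Model 2 compares two inverse-Gaussian means with known shapes, as in \cite{Chhikara}, and model 3 gives the unbiased $F$ test. Model 4 with $a=n/2$ describes the averages of $X_i$ and $X_i^2$ in a normal sample of size $n$, and gives Student's test. Model 5 with $a=n/2$ describes the averages of $X_i$ and $1/X_i$ in an inverse-Gaussian sample, and gives the test of \cite{CF}.

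\subsection{The sixth model}

Let two independent standard Brownian motions have drifts $\beta_i=\sqrt{-2\theta_i}$. By \eqref{eq:mix}, model 6 is the law of their first passage times $X_1,X_2$ to a common independent level, which is gamma distributed with shape $2a$ and rate $\beta_1+\beta_2$. The hypothesis $\E X_2/\E X_1=\rho$ is $\theta_1=\rho^2\theta_2$. Minimizing $I$ on a fibre gives $\Lambda=a\log(1+U^2/(2a+1))$, where
\[
U=\sqrt{2a+1}\;\frac{X_2-\rho X_1}{(1+\rho)\sqrt{X_1X_2}} .
\]
Under the null, $|U|$ is distributed exactly as $|t_{2a+1}|$. Rejecting for large $|U|$ is both the LR and the UMPU test.

The case $a=1/2$, $\rho>1$ can be checked by hand. Here $h=(x+y)^{-3/2}$, and $V=\{(\rho^2X_1+X_2)/(X_1+X_2)\}^{1/2}$ is uniform on $(1,\rho)$ on every fibre. One finds
\[
p_{\mathrm{UMPU}}=p_{\mathrm{LR}}=1-\frac{|V-\rho/V|}{\rho-1},\qquad
p_{\mathrm{ET}}=\frac{2\min\{V-1,\ \rho-V\}}{\rho-1}.
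\]
For $\rho=4$ and $V=3.9$ these are about $0.042$ and $0.067$. At level $0.05$ the equal-tail decision thus differs from the common UMPU and LR decision.

\subsection{A three-parameter example}

Let $W$ be the scatter matrix of $n\ge2$ centred bivariate normal observations. Then $I=-\frac n2\log\det W+\mathrm{const}$ and $h\propto(\det W)^{(n-3)/2}$. The ratio of the two variances is a ratio of canonical parameters. The sections fix $W_{12}$, and they have type $t$ with $Q_1=W_{11}W_{22}-W_{12}^2$, $Q_2=1$ and $\nu=n-1$. This is the Pitman--Morgan test \cite{Pitman}. For $W_{12}\ne0$ the section is not among those of Theorem~\ref{thm:six}, so higher dimensions use more of the normal forms.

\section{Discussion}

In a continuous steep exponential family, the likelihood-ratio and unbiasedness principles give the same two-sided $p$-value for a canonical parameter or a ratio only when that $p$-value comes from one of the four classical tables. Further nuisance parameters produce further models, but no further null distributions. Requiring agreement with the equal-tail $p$-value as well leaves only the $z$ and $t$ laws.

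The interval of null values may be arbitrarily short. It cannot be reduced to a point, as symmetric laws on the line show. For $d\ge3$, and in the canonical case with nuisance parameters, Theorem~\ref{thm:main} is a criterion on sections; we have not listed all the families whose sections satisfy it. We have also not treated families of null hyperplanes that are neither parallel nor pass through a common subspace of codimension two. Their fibres do not lie in common planes, and it is open whether they can produce a fifth null distribution.

\appendix

\section{Solution of the chord equation}

\begin{proposition}\label{prop:FE}
Let $\gamma$ be an analytic solution of \eqref{eq:ode} with $\det(\gamma,\gamma',\gamma'')=1$. Suppose that \eqref{eq:FE} holds near the diagonal with $v$ analytic. Then either $R\equiv0$ and $P''+4P^2$ is constant, or $P$ and $R$ are both constant.
\end{proposition}

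\begin{proof}
\emph{Stage 1: three coefficients.} The function $f=\Delta(\tau_1,\cdot)$ is the solution of the scalar equation \eqref{eq:ode} with $f=f'=0$ and $f''=1$ at $\tau_1$. At that point $f'''=0$ and
\begin{gather*}
f^{(4)}=-2P,\qquad f^{(5)}=-5P'-R,\qquad f^{(6)}=4P^2-9P''-3R',\\
f^{(7)}=28PP'+4PR-14P'''-6R'',\\
f^{(8)}=-8P^3+68PP''+55P'^2+16(PR)'+R^2-20P^{(4)}-10R'''.
\end{gather*}
Put $\delta=\tau_1-\tau_2$. Taking logarithms and re-expanding at the midpoint gives
\[
\log\Delta(\tau_1,\tau_2)=\log(\delta^2/2)+\sum_{i\ge2}a_i\,\delta^i ,
\]
where the coefficients are evaluated at $(\tau_1+\tau_2)/2$ and
\begin{gather*}
a_2=-\frac P6,\qquad a_3=\frac R{60},\qquad a_4=-\frac{P''}{240}-\frac{P^2}{360},\qquad a_5=\frac{R''}{3360}+\frac{PR}{840},\\
a_6=-\frac{P^{(4)}}{26880}-\frac{PP''}{10080}-\frac{P'^2}{20160}-\frac{P^3}{11340}-\frac{R^2}{11200}.
\end{gather*}
Give $P^{(i)}$ weight $i+2$ and $R^{(i)}$ weight $i+3$. Rescaling $\tau$ shows that each $a_i$ is a universal differential polynomial, homogeneous of weight $i$. With $a_1=0$, the left side of \eqref{eq:FE} equals
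\begin{equation}\label{eq:E}
\frac4\delta+\sum_{i\ge1}E_i\,\delta^{2i-1},\qquad
E_i=4i\,a_{2i}+a_{2i-1}'+\frac{v^{(2i-1)}}{4^{i-1}(2i-1)!}.
\end{equation}
Thus \eqref{eq:FE} says that every $E_i$ is constant.

The case $i=1$ gives $v'=2P/3+\mathrm{const}$. So for $i\ge2$, $E_i$ is a universal polynomial of weight $2i$ in $P$, $R$ and their derivatives. In particular,
\begin{align*}
-180E_2&=P''+4P^2-3R',\\
10080E_3&=3R'''-P^{(4)}-12PP''-6P'^2-\tfrac{32}3P^3+12(PR)'-\tfrac{54}5R^2 .
\end{align*}
Constancy of $E_2$ gives $3R'''-P^{(4)}=8PP''+8P'^2$. Substituting this and eliminating $P''$, we obtain constants $c_1,c_2$ with
\begin{align}
P''+4P^2-3R'&=c_1,\label{eq:c1}\\
P'^2+\tfrac83P^3-2c_1P+6P'R-\tfrac{27}5R^2&=c_2.\label{eq:c2}
\end{align}
Differentiating \eqref{eq:c2} and using \eqref{eq:c1} gives $2P'R'+P''R-\frac95RR'=0$. After multiplication by $R$ this integrates to
\begin{equation}\label{eq:c3}
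P'R^2-\tfrac35R^3=c_3 .
\end{equation}
If $R\equiv0$, then \eqref{eq:c1} is the assertion. If $R$ is a nonzero constant, then $P''=0$ by \eqref{eq:c3}, and $P$ is constant by \eqref{eq:c1}. It remains to exclude a nonconstant $R$.

\emph{Stage 2: reduction to one equation.} If $R$ is not constant, \eqref{eq:c1}--\eqref{eq:c3} give
\[
P'=\tfrac35R+c_3R^{-2},\qquad R'=\frac{4P^2-c_1}{\frac{12}5+2c_3R^{-3}},\qquad
\tfrac83P^3-2c_1P=\tfrac{36}{25}R^2+c_2-\tfrac{36}5c_3R^{-1}-c_3^2R^{-4}.
\]
So $\mathbb C(R,P)$ is an algebraic extension of $\mathbb C(R)$, closed under differentiation. Embed it in the field of Puiseux series in $1/R$, where differentiation becomes $R'\,d/dR$. The last equation gives $P^3\sim\frac{27}{50}R^2$. We can therefore choose a cube root $\varepsilon$ of $-20/R$ such that
\[
R=-20\varepsilon^{-3},\qquad P=6\varepsilon^{-2}+\text{higher powers of }\varepsilon .
\]
Then $R'\sim\frac53P^2\sim60\varepsilon^{-4}$, so $\varepsilon'\sim1$. The leading terms of all derivatives of $P$ and $R$ are thus those of
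\[
P_0(\tau)=6\tau^{-2},\qquad R_0(\tau)=-20\tau^{-3}
\]
at $\tau=\varepsilon$. For $i\ge2$, the coefficient of $\varepsilon^{-2i}$ in the constant $E_i(P,R)$ is zero, and so $E_i(P_0,R_0)=0$. By \eqref{eq:E}, the pair $(P_0,R_0)$ satisfies \eqref{eq:FE} near the diagonal with $v=-4/\tau$ and $K=4/\delta$. By analytic continuation it does so, as a meromorphic identity, for all $\tau_1,\tau_2>0$.

\emph{Stage 3: the contradiction.} For $(P_0,R_0)$, equation \eqref{eq:ode} is the Euler equation $f'''+12\tau^{-2}f'-32\tau^{-3}f=0$. Its indicial polynomial $\chi(n)=n^3-3n^2+14n-32$ is increasing on $\R$, with $\chi(2)<0<\chi(3)$. So it has one root in $(2,3)$ and two nonreal roots with real part below $1/2$. We have
\[
\Delta(\tau_1,\tau_2)=\tau_1^2\,D(\tau_2/\tau_1),\qquad D(r)=\sum_{\chi(n)=0}\frac{r^n}{\chi'(n)} .
\]
As $r\to\infty$ the real root dominates, and $D(r)>0$. As $r\to0$ the nonreal roots dominate, and $D$ has zeros accumulating at $0$. If $\tau_2/\tau_1$ is a sufficiently small zero of $D$, the first term of \eqref{eq:FE} has a pole while all the other terms are finite. This is a contradiction.
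\end{proof}

\section{The cubic coefficient in the orbit case}

\begin{lemma}\label{lem:j3}
In case (ii) of Theorem~\ref{thm:geom}, let $W(u)$ be the $\tau$-increment of a short chord on which $\zeta$ is larger by $u$ at the ends than at the foot. Then $\log W'(u)+\frac12\log u$ is analytic at $0$, and its coefficient of $u^3$ is $-3R^2/25$.
\end{lemma}

\begin{proof}
The lift $\gamma=e^{\tau A-\zeta A^2}\gamma_0$ satisfies $-\partial_\zeta\gamma=\gamma''$. The velocity computation in the proof of Theorem~\ref{thm:geom} therefore gives $W'=K(W)$, where $K$ is \eqref{eq:E} with $v=0$ and constant $P,R$:
\[
K(\delta)=\frac4\delta-\frac{2P}3\delta-\frac{P^2}{45}\delta^3-\Big(\frac{P^3}{945}+\frac{3R^2}{2800}\Big)\delta^5+\cdots .
\]
Thus $W^2$ solves an analytic differential equation, and $W^2=8u+O(u^2)$.

For $R=0$ we have $K(\delta)=4\omega\cot\omega\delta$ with $\omega^2=P/2$. Then $\cos\omega W=e^{-2Pu}$ and $W'^2=8P/(e^{4Pu}-1)$, with the limiting interpretation at $P=0$. The logarithm of this expression has no $u^3$ term.

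For general $R$, the first change in $(W^2)'$ is $-\frac3{1400}R^2(8u)^3$. It multiplies $W^2$ by $1-\frac6{175}R^2u^3+O(u^4)$, and $W$ by $1-\frac3{175}R^2u^3+O(u^4)$. Since $W\sim\sqrt{8u}$, it multiplies $W'$ by $1-\frac3{25}R^2u^3+O(u^4)$.
\end{proof}

\end{document}
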